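\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem*{remark}{Remark}

\title{Saddle Flow Dynamics: Graded Observability and Exact Convergence Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how fast saddle flow dynamics of convex-concave functions converge when no curvature condition is imposed. You and Mallada proved that an observable certificate guarantees convergence, without a rate. We grade their certificate by its order of vanishing and obtain an orthogonal decomposition of the state space that is computed by linear algebra. For a real-analytic function, every trajectory is an explicit linear oscillation plus a transient. A nonzero transient aligns with one layer of the decomposition and decays exactly at the rate of that layer, which is either exponential or one of $t^{-1/2},t^{-1/4},t^{-1/6},\dots$. Every layer is attained, and an observable certificate is necessary as well as sufficient for convergence. A local version holds for smooth functions. For nonsmooth subanalytic functions with convex constraints, we show that convergence is either exponential or has a worst-case rate that is exactly a rational power of time.
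\end{abstract}

\section{Introduction}

Continuous-time models of optimization algorithms make it possible to read their long-term behavior from the geometry of the objective. For gradient flows this program is well advanced. The \L{}ojasiewicz inequality gives a polynomial rate for subanalytic objectives, even nonsmooth ones \cite{bdl}. For analytic objectives, individual trajectories have characteristic exponents that describe their decay \cite{kmp,choihung}. An alternative between slow and fast solutions is also known for evolution equations with a self-adjoint linear part \cite{ggh}.

Saddle flow dynamics, which descend in one group of variables and ascend in the other, fall outside this theory because they rotate. They go back to \cite{ahu} and underlie primal-dual methods for constrained and distributed optimization. They converge under strict or locally strong convexity-concavity \cite{cmc,cmlc}. In general they approach solutions of a linear equation \cite{hl1,hl2}, as do other nonexpansive flows \cite{ds,duvall}. You and Mallada \cite{ym} unified several convergence conditions in one theorem: the flow converges if the function admits an \emph{observable certificate}. The journal version \cite{ylm} extends the theorem to polyhedral constraints. In both, the condition is sufficient only and carries no rate.

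Quantitative work has concentrated on exponential convergence. It holds under strong convexity-strong concavity \cite{ylm} and for structured Lagrangians \cite{quli,opj}. Wang and Chizat \cite{wc} characterize when the linearization at a saddle point is exponentially stable. For general monotone flows, rates have been derived from additional regularity or resolvent hypotheses \cite{fp,cavalcanti}. To our knowledge, these results do not say which rates occur when the linearization is inconclusive, or whether a convergent flow with polynomial data must have a polynomial rate.

We show that the quantity used in \cite{ym} to certify convergence also determines the rate. We record the order to which it vanishes in each direction and take the unobservable subspace at each order. The resulting layers give matching upper and lower bounds for individual trajectories (Theorem~\ref{th:main}). Zero eigenvalues, repeated frequencies and resonances are all allowed, and the nonlinear coupling between the two groups of variables has no effect on the list of exponents. For analytic functions the description is global, and the theorem of \cite{ym} becomes an equivalence (Theorem~\ref{th:analytic}). We also identify exactly which slow rates are removed by the separable regularization of \cite{ym}.

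We then allow nondifferentiable functions and convex constraints, where the certificate no longer determines the rate. For subanalytic data we prove that it still guarantees a polynomial rate, and that a worst-case rate that is not exponential is exactly a rational power of time (Theorem~\ref{th:tame}).

Section~\ref{sec:form} sets up the problem. Section~\ref{sec:rates} treats smooth flows, and Section~\ref{sec:proj} treats projected and nonsmooth flows. Section~\ref{sec:ex} gives examples, and Section~\ref{sec:concl} concludes.

\subsubsection*{Notation}
Norms and inner products are Euclidean. We write $a(t)\asymp b(t)$ if $a/b$ lies between two positive constants for all large $t$. The letters $c,C$ denote positive constants that may change from line to line and do not depend on the trajectory.

\section{Problem Formulation}\label{sec:form}

Let $\D=\mathcal X\times\mathcal Y\subseteq\R^n\times\R^m$ be closed and convex, let $N=n+m$, and write $z=(x,y)$. For $S:\D\to\R$ define the gap
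\[
g(z,z'):=S(x,y')-S(x',y).
\]
A point $z_\star\in\D$ is a \emph{saddle point} if $g(z,z_\star)\ge0$ for all $z\in\D$. We denote the set of saddle points by $\Z$ and put $d(z):=\dist(z,\Z)$.

\begin{assumption}\label{ass:basic}
$S$ is locally Lipschitz on $\D$, convex in $x$ and concave in $y$, and $\Z\neq\emptyset$.
\end{assumption}

The gap is then antisymmetric, convex in $z$ and concave in $z'$, and $\Z$ is closed and convex. A \emph{trajectory} is a Lipschitz curve $z:[0,\infty)\to\D$ such that, for almost every $t$,
\begin{equation}\label{eq:evi}
g(z,z')+\ip{\dot z}{z-z'}\le0\qquad\text{for all }z'\in\D .
\end{equation}
This says that $-\dot x$ is a subgradient of $S(\cdot,y)$ on $\mathcal X$ and $\dot y$ is a supergradient of $S(x,\cdot)$ on $\mathcal Y$. For differentiable $S$ it is the projected saddle flow, and in the interior of $\D$ it reads
\begin{equation}\label{eq:flow}
\dot z=-F(z),\qquad F(z):=\begin{bmatrix}\nabla_xS(x,y)\\-\nabla_yS(x,y)\end{bmatrix}.
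\end{equation}
The operator that defines \eqref{eq:evi} is maximal monotone \cite{rock}, with domain $\D$. Hence each point of $\D$ starts a unique trajectory, and the distance between two trajectories is nonincreasing \cite[Theorem~3.1]{brezis}. The constant trajectories are the saddle points. In particular, $d(z(t))$ is nonincreasing.

\begin{definition}[Observable Certificate \cite{ym}]\label{def:cert}
A map $\tilde h:\D\to\R^2_{\ge0}$ is an observable certificate if, for some saddle point $z_\star$, its two entries are at most $S(x_\star,y_\star)-S(x_\star,y)$ and $S(x,y_\star)-S(x_\star,y_\star)$, and $\tilde h$ vanishes identically along no nonconstant trajectory.
\end{definition}

The two bounds add up to $g(z,z_\star)$. Thus a certificate exists exactly when, for some $z_\star\in\Z$, only constant trajectories satisfy $g(z(t),z_\star)\equiv0$.

By \cite[Theorem~1]{ym}, a certificate makes every trajectory of \eqref{eq:flow} converge to a saddle point. The argument also applies to \eqref{eq:evi}. Along a trajectory in an $\omega$-limit set, $\norm{z-z_\star}$ is constant, so \eqref{eq:evi} gives $g(z,z_\star)\equiv0$. Every $\omega$-limit point is therefore a saddle point, and the distance to it decreases to zero. Our goal is to find the rate of this convergence.

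\section{Exact Convergence Rates}\label{sec:rates}

In this section we classify the trajectories near a smooth interior saddle point. We then make the classification global for analytic functions and apply it to Lagrangians and to separable regularization.

\subsection{Graded Observability}

\begin{assumption}\label{ass:smooth}
The origin is a saddle point in the interior of $\D$, $S(0)=0$, and $S$ is $\mathcal C^\infty$ near the origin.
\end{assumption}

Only two pieces of data will matter:
\[
h(z):=g(z,0)=S(x,0)-S(0,y),\qquad
Q:=\begin{bmatrix}0&B\\-B^T&0\end{bmatrix},\quad B:=\nabla^2_{xy}S(0).
\]
The function $h$ is convex and nonnegative, with $h(0)=0$. The Jacobian of $F$ at the origin is $J=Q+\nabla^2h(0)$. Near the origin, convexity-concavity gives
\begin{equation}\label{eq:diss}
-\frac12\frac{d}{dt}\norm z^2=\ip{F(z)}{z}\ge h(z).
\end{equation}

\begin{definition}[Observability Layers]\label{def:layers}
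For each integer $k\ge2$ let
\begin{align*}
V_k&:=\{e\in\R^N: h(se)=O(|s|^k)\text{ as }s\to0\},\\
W_k&:=\{e\in\R^N: Q^ie\in V_k\text{ for }i=0,\dots,N-1\},\\
E_k&:=W_k\cap W_{k+1}^\perp .
\end{align*}
Put $V_\infty:=\bigcap_kV_k$ and $W_\infty:=\bigcap_kW_k$. The set of observability orders is $\Sigma:=\{k:E_k\ne\{0\}\}$.
\end{definition}

Each $V_k$ is a subspace, since $0\le h(s(e+e'))\le\frac12h(2se)+\frac12h(2se')$. This flag of subspaces of a convex function was used by Schulz \cite{schulz} in harmonic analysis. If $h_i$ is the Taylor term of $h$ of degree $i$, then $V_{k+1}=\{h_2=\dots=h_k=0\}$. In particular, $V_2=\R^N$ and $V_3=\ker\nabla^2h(0)$. Since $h\ge0$, we have $V_k=V_{k+1}$ for odd $k$.

The space $W_k$ is the largest $Q$-invariant subspace of $V_k$. It is the Kalman unobservable subspace of $\dot e=-Qe$ for an output with kernel $V_k$. Because $Q$ is skew-symmetric, it commutes with the orthogonal projection $P_k$ onto $W_k$, for $2\le k\le\infty$. Thus $\Sigma$ consists of at most $N$ even integers, and
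\[
\R^N=\Big(\bigoplus_{k\in\Sigma}E_k\Big)\oplus W_\infty
\]
is an orthogonal decomposition into $Q$-invariant subspaces.

\begin{remark}
The layers are found by solving linear equations. On $V_k$ the form $h_k(e)=\lim_{s\downarrow0}s^{-k}h(se)$ is convex, so it is invariant under translation along any line through the origin on which it vanishes. Hence $V_{k+1}=\{e\in V_k:\ip{\nabla h_k(v)}{e}=0\text{ for all }v\in V_k\}$.
\end{remark}

\begin{theorem}[Exact Rates from Graded Observability]\label{th:main}
Let Assumptions~\ref{ass:basic} and \ref{ass:smooth} hold. There are $c,C>0$ such that every nonconstant trajectory converging to the origin satisfies exactly one of the following.
\begin{itemize}
\item[(a)] It has an order $k\in\Sigma$, meaning that $\dist(z(t),E_k)=o(\norm{z(t)})$ and, for all large $t$,
\begin{equation}\label{eq:rates}
\begin{aligned}
e^{-Ct}&\le\norm{z(t)}\le e^{-ct}&&\text{if }k=2,\\
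c\,t^{-1/(k-2)}&\le\norm{z(t)}\le C\,t^{-1/(k-2)}&&\text{if }k\ge4 .
\end{aligned}
\end{equation}
\item[(b)] $\dist(z(t),W_\infty)=o(\norm{z(t)})$, and $t^\varepsilon\norm{z(t)}\to\infty$ for every $\varepsilon>0$.
\end{itemize}
Every $k\in\Sigma$ is the order of some trajectory. If $W_\infty=\{0\}$, then all trajectories converge to the origin, case (b) does not occur, and the initial points of order $\max\Sigma$ form a nonempty relatively open subset of $\D$.
\end{theorem}

The proof uses invariant cones, a standard device of stable manifold theory. Here there is no spectral gap between the slow layers, because all eigenvalues of $J$ on $W_3$ are imaginary or zero. Convexity-concavity takes its place through the first of four lemmas, all stated under the assumptions of the theorem. Let
\[
S_1(x,y):=S(x,y)-x^TBy,\qquad G(z):=F(z)-Qz .
\]
Then $S_1$ is convex-concave, and $G$ is obtained from $S_1$ as $F$ is from $S$.

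\begin{lemma}[Domination of the Coupling]\label{lm:dom}
For each $k\ge2$ there is $C_0$ such that, near the origin,
\begin{align}
|h_i(z)|&\le C_0\big(h(z)+\norm z^{k+1}\big),\qquad 2\le i\le k,\label{eq:taylor}\\
|S_1(z)|&\le C_0\big(h(z)+\norm z^{k+1}\big).\label{eq:dom}
\end{align}
\end{lemma}

\begin{proof}
For $a\in[0,1]$ we have $0\le h(az)\le h(z)$. So the polynomial $\sum_{i\le k}a^ih_i(z)$ is $O(h(z)+\norm z^{k+1})$ uniformly on $[0,1]$. All norms on polynomials of degree at most $k$ are equivalent, which gives \eqref{eq:taylor}. Expanding $h(-z)$, we also get
\[
\beta:=h(z)+h(-z)\le C\big(h(z)+\norm z^{k+1}\big).
\]

The function $\chi(a,b):=S_1(ax,by)$ is convex-concave on $[-1,1]^2$, and $|\chi|\le\beta$ on both axes. We show that it is nearly bilinear. Put $\pi(b):=\chi(1,b)+\chi(-1,b)$. Convexity in $a$ gives $\pi\ge-2\beta$, and concavity in $b$ gives $\pi(b)+\pi(-b)\le4\beta$. Hence $\pi\le6\beta$. Using convexity twice more,
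\begin{align*}
\chi(a,b)&\le a\chi(1,b)+\tfrac{1-a}{2}\pi(b)\le a\chi(1,b)+6\beta,\\
\chi(a,b)&\ge2\chi(0,b)-\chi(-a,b)\ge a\chi(1,b)-8\beta .
\end{align*}
The same argument applied to $(a,b)\mapsto-\chi(b,a)$ gives $|\chi(1,b)-b\chi(1,1)|\le8\beta$. Therefore
\[
|\chi(a,b)-ab\,S_1(z)|\le16\beta\qquad\text{on }[-1,1]^2 .
\]
Let $\Pi$ be the Taylor polynomial of $\chi$ of degree $k$. Then $\chi-\Pi=O(\norm z^{k+1})$ on the square, and the coefficient of $ab$ in $\Pi$ is zero by the choice of $B$. The polynomial $\Pi(a,b)-ab\,S_1(z)$ is thus $O(\beta+\norm z^{k+1})$ on the square. The same bound holds for its coefficient of $ab$, which is $-S_1(z)$.
\end{proof}

\begin{lemma}[Graded Lyapunov Inequality]\label{lm:lyap}
Let $k\ge2$, $\gamma\in(0,1)$ and $\Phi_{k,\gamma}(z):=\norm{P_kz}^2-\gamma\norm z^2$. There is $C$ such that, along trajectories in a sufficiently small ball about the origin,
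\begin{equation}\label{eq:lyap}
\dot\Phi_{k,\gamma}\ge\gamma h(z)-C\norm z^k .
\end{equation}
\end{lemma}

\begin{proof}
Let $v:=P_kz$. Since $Q$ is skew-symmetric and commutes with $P_k$,
\begin{equation}\label{eq:phidot}
\dot\Phi_{k,\gamma}=-2\ip{G(z)}{v}+2\gamma\ip{F(z)}{z}.
\end{equation}
Convexity-concavity of $S_1$ gives $\ip{G(z)}{z'-z}\le S_1(x',y)-S_1(x,y')$. We apply \eqref{eq:dom} to both terms and use $h(x',y)+h(x,y')=h(z)+h(z')$. Together with $\ip{G(z)}{z}=\ip{F(z)}{z}\ge h(z)$, this yields
\[
\ip{G(z)}{z'}\le(1+C_0)\ip{F(z)}{z}+C_0h(z')+2C_0(\norm z+\norm{z'})^{k+1}
\]
for small $z,z'$. Take $z'=\Lambda v$ with $\Lambda:=2(1+C_0)/\gamma$. As $v\in V_k$ and $\norm v\le\norm z$, Taylor's theorem gives $h(\Lambda v)\le C\norm z^k$. Dividing by $\Lambda$,
\[
\ip{G(z)}{v}\le\tfrac\gamma2\ip{F(z)}{z}+C\norm z^k .
\]
Substituting in \eqref{eq:phidot} and using \eqref{eq:diss} proves the claim.
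\end{proof}

Near the origin $\norm{\dot z}\le L\norm z$ for some $L$, so a nonconstant trajectory never reaches the origin. Along such a trajectory we may define
\[
\kappa_k(t):=\frac{\norm{P_{k+1}z(t)}^2}{\norm{z(t)}^2}\in[0,1],
\]
the share of the state that is unobservable at order $k$. It is nonincreasing in $k$.

\begin{lemma}[Observability at Order $k$]\label{lm:obs}
For $k\ge2$ and $\gamma\in(0,1)$ there are $c,r>0$ such that $0<\norm{z(t)}\le r$ and $\kappa_k(t)\le\gamma$ imply
\[
\int_t^{t+1}h(z(\tau))\,d\tau\ge c\norm{z(t)}^k .
\]
\end{lemma}

\begin{proof}
Otherwise there are trajectories $z_j$ with $s_j:=\norm{z_j(0)}\to0$, $z_j(0)/s_j\to e\notin W_{k+1}$ and $\int_0^1h(z_j)=o(s_j^k)$. By differentiability of the flow, $z_j(\tau)/s_j\to e(\tau):=\exp(-\tau J)e$ uniformly on $[0,1]$. By \eqref{eq:taylor}, $\int_0^1|h_i(z_j)|=o(s_j^k)$ for $2\le i\le k$. Dividing by $s_j^i$ gives $h_i(e(\tau))\equiv0$. So $e(\tau)$ stays in $V_{k+1}\subseteq\ker\nabla^2h(0)$, where $J=Q$. Differentiating at $\tau=0$ shows that $Q^ie\in V_{k+1}$ for all $i$, a contradiction.
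\end{proof}

\begin{lemma}[Almost Invariant Cones]\label{lm:cone}
For $k\ge2$ and $\gamma\in(0,1)$ there are $C,r>0$ such that $0<\norm{z(t_0)}\le r$ and $\kappa_k(t_0)\ge\gamma$ imply
\[
\kappa_k(t)\ge\gamma-C\norm{z(t_0)}\qquad\text{for all }t\ge t_0 .
\]
\end{lemma}

\begin{proof}
Write $\Phi(t):=\Phi_{k+1,\gamma}(z(t))=(\kappa_k(t)-\gamma)\norm{z(t)}^2$. Since $\norm z$ is nonincreasing, \eqref{eq:lyap} gives, for $t\ge t_0$ and $a\in[0,1]$,
\begin{equation}\label{eq:step}
\Phi(t+a)\ge\Phi(t)+\gamma\int_t^{t+a}h(z)\,d\tau-C\norm{z(t)}^{k+1}.
\end{equation}
Suppose $\Phi(t)\ge0$ and take $a=1$. If $\kappa_k(t)\le(1+\gamma)/2$, the integral is at least $c\norm{z(t)}^k$ by Lemma~\ref{lm:obs}. Otherwise $\Phi(t)\ge\frac{1-\gamma}2\norm{z(t)}^2$. In both cases $\Phi(t+1)\ge0$ if $r$ is small. Thus $\Phi\ge0$ at the times $t=t_0,t_0+1,\dots$. For such $t$ and $a\in[0,1]$, we have $\Phi(t+a)\ge-C\norm{z(t)}^3$ and $\norm{z(t+a)}\ge e^{-L}\norm{z(t)}$. Dividing by $\norm{z(t+a)}^2$ finishes the proof.
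\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Alignment.} Let $z(t)\to0$ be nonconstant and fix $k\ge2$. If $0<\gamma<\limsup\kappa_k$, then Lemma~\ref{lm:cone}, applied at arbitrarily late times, gives $\liminf\kappa_k\ge\gamma$. So $\kappa_k$ has a limit $\bar\kappa$.

Suppose $0<\bar\kappa<1$, and let $\Phi:=\Phi_{k+1,\bar\kappa/2}$. For large $t$ we have $\Phi(t)>0$ and $\kappa_k(t)\le(1+\bar\kappa)/2$. Lemma~\ref{lm:obs} and \eqref{eq:step} then give $\Phi(t+1)\ge\Phi(t)$, which contradicts $\Phi\to0$. Hence every $\kappa_k$ tends to $0$ or $1$.

\emph{Upper bound.} Suppose that eventually $\kappa_k\le1/2$ and $\norm z$ is small. Then \eqref{eq:diss} and Lemma~\ref{lm:obs} give
\begin{equation}\label{eq:rec}
\norm{z(t+1)}^2\le\norm{z(t)}^2-2c\norm{z(t)}^k .
\end{equation}
For $k=2$ this is exponential decay. For $k>2$, convexity of $a\mapsto a^{1-k/2}$ shows that $\norm z^{2-k}$ grows by at least $(k-2)c$ over each unit interval. This is the upper bound in \eqref{eq:rates}.

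\emph{Lower bound.} Suppose $\norm{P_kz}/\norm z\to1$. For large $t$, the function $\Phi:=\Phi_{k,1/2}$ lies between $\norm z^2/4$ and $\norm z^2/2$. By \eqref{eq:lyap}, $\dot\Phi\ge-C\Phi^{k/2}$. Integration gives the lower bound in \eqref{eq:rates}.

\emph{The alternative.} If some $\kappa_k$ tends to $0$, take the least such $k$. Then $\norm{P_kz}/\norm z\to1$, trivially so for $k=2$, while $\norm{P_{k+1}z}/\norm z\to0$. Hence $\dist(z,E_k)=o(\norm z)$, so $k\in\Sigma$, and both bounds apply. As $\Sigma$ is finite, the constants are uniform. This is case (a). Otherwise all $\kappa_k$ tend to $1$ and the lower bound holds for every $k$. Since $W_k=W_\infty$ for large $k$, this is case (b).

\emph{Every order occurs.} Fix $k\in\Sigma$ and a small nonzero $u\in E_k$. Let $\mathcal B:=\{v\in W_{k+1}:\norm v\le\norm u\}$, and let $z_v$ start at $u+v$. By Lemma~\ref{lm:cone}, we may take $u$ so small that once $\kappa_k\ge1/2$ along $z_v$, it stays at least $1/4$. If $k>2$, we require the same of $\kappa_{k-1}$.

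We claim that $\kappa_k\le1/2$ for all time along some $z_v$. This is clear if $W_{k+1}=\{0\}$. Otherwise, $\kappa_k(0)=1/2$ for $v\in\partial\mathcal B$. So the maps $v\mapsto P_{k+1}z_v(t)$ never vanish on $\partial\mathcal B$, and at $t=0$ the map is the identity. By homotopy invariance of the Brouwer degree, for each $T$ there is $v_T\in\mathcal B$ with $P_{k+1}z_{v_T}(T)=0$. Along $z_{v_T}$ we must have $\kappa_k<1/2$ on $[0,T]$. Any limit point $v$ of $v_T$ as $T\to\infty$ proves the claim.

For this $v$, \eqref{eq:rec} gives $z_v\to0$, and alignment gives $\kappa_k\to0$. If $k>2$, then $\kappa_{k-1}(0)=1$, so $\kappa_{k-1}$ stays at least $1/4$ and tends to $1$. Thus $z_v$ has order $k$.

\emph{The case $W_\infty=\{0\}$.} Case (b) is impossible. With $p:=\max\Sigma$ we have $\kappa_p\equiv0$, so \eqref{eq:rec} holds with $k=p$ on a ball of some radius $r$. The map $z(0)\mapsto\lim_t\norm{z(t)}$ is $1$-Lipschitz on the connected set $\D$, vanishes at the origin, and takes no value in $(0,r)$. It is therefore zero. If $p=2$, all nonconstant trajectories have order $p$. If $p>2$ and $r$ is small, then by Lemma~\ref{lm:cone} a trajectory has order $p$ exactly when it enters the open set $\{\norm z<r,\ \Phi_{p,1/2}(z)>0\}$. This is an open condition on $z(0)$.
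\end{proof}

\begin{remark}
The case $W_3=\{0\}$ is the eigenvector condition of \cite[Theorem~2.1]{wc}, and Theorem~\ref{th:main} describes what happens when that condition fails. Convexity is what allows flatness to be tested along straight lines. For the nonconvex function $(x_1-x_2^2)^2+x_2^{10}$, lines detect only the orders $2$ and $4$ and miss the curved valley of order $10$.
\end{remark}

\subsection{Necessity of Observable Certificates}

For analytic functions, the part of the state that is unobservable at every order splits off exactly. This removes case (b) and also covers trajectories that do not converge.

\begin{theorem}[Global Classification for Analytic Functions]\label{th:analytic}
Let Assumptions~\ref{ass:basic} and \ref{ass:smooth} hold, with $\D=\R^N$ and $S$ real analytic. Every trajectory has the form
\begin{equation}\label{eq:split}
z(t)=\exp(-tQ)P_\infty z(0)+\xi(t),
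\end{equation}
where either $\xi\equiv0$ or $\xi$ is a trajectory that converges to the origin and has an order $k\in\Sigma$. Every $k\in\Sigma$ occurs. Moreover, the following are equivalent:
\begin{itemize}
\item[(i)] $S$ has an observable certificate;
\item[(ii)] every trajectory converges to a saddle point;
\item[(iii)] $QW_\infty=\{0\}$.
\end{itemize}
When they hold, $\Z=W_\infty$, and the limit of a trajectory is the projection of $z(0)$ onto $\Z$.
\end{theorem}

\begin{proof}
If $h(e)=0$, then $h$ vanishes on the segment $[0,e]$ by convexity, so $e\in V_\infty$. The converse holds by analyticity. Thus $V_\infty=\{h=0\}$, which is the product of a subspace of $\R^n$ and a subspace of $\R^m$.

We show that $S_1$ is invariant under translation by $V_\infty$. Let $(e,0)\in V_\infty$. By convexity the limits
\[
\sigma_\pm(y):=\lim_{a\to\infty}S_1(x\pm ae,y)/a\in(-\infty,\infty]
\]
exist, do not depend on $x$ \cite[Theorem~8.5]{rockbook}, and satisfy $\sigma_++\sigma_-\ge0$. Since $S_1(ae,0)\equiv0$, we have $\sigma_\pm(0)=0$, and concavity in $y$ gives $\sigma_\pm(y)+\sigma_\pm(-y)\le0$. So $\sigma_\pm$ are finite and concave. Their sum is concave and nonnegative on $\R^m$, hence constant, hence zero. It follows that $\sigma_+=-\sigma_-$ is affine and that
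\[
S_1(x+ae,y)=S_1(x,y)+a\,\sigma_+(y)\qquad\text{for all }a\in\R .
\]
The gradient of $\sigma_+$ vanishes because $\nabla^2_{xy}S_1(0)=0$, so $\sigma_+\equiv0$. The argument for $(0,e)\in V_\infty$ is symmetric.

Consequently $G(z)\perp V_\infty$ and $G(z+v)=G(z)$ for all $z\in\R^N$ and $v\in V_\infty$. So $P_\infty z$ solves $\dot v=-Qv$, and $\xi:=z-P_\infty z$ is a trajectory in $W_\infty^\perp$. Also $G=0$ on $V_\infty$, which implies:
\begin{equation}\label{eq:zero}
\text{a trajectory with }h\equiv0\text{ solves }\dot z=-Qz\text{ and lies in }W_\infty .
\end{equation}
By \eqref{eq:diss}, \eqref{eq:zero} and LaSalle's principle, the $\omega$-limit set of $\xi$ lies in $W_\infty\cap W_\infty^\perp=\{0\}$. Theorem~\ref{th:main} now applies to $\xi$ unless $\xi\equiv0$, and case (b) is excluded because $\xi\perp W_\infty$.

The implication (i)$\Rightarrow$(ii) is \cite[Theorem~1]{ym}. An orbit of the orthogonal group $\exp(-tQ)$ converges only if it is constant, so \eqref{eq:split} gives (ii)$\Rightarrow$(iii). Statement \eqref{eq:zero} gives (iii)$\Rightarrow$(i). Under (iii), the points of $W_\infty$ are equilibria and every trajectory tends to $P_\infty z(0)$, which proves the last claim.
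\end{proof}

Holding and Lestas identified the space of limiting oscillations for quadratic functions and for analytic Lagrangians with linear constraints \cite[Theorems~18 and 20]{hl1}. Theorem~\ref{th:analytic} does so for every analytic convex-concave function, and adds the exact rate at which each oscillation is approached.

\subsection{Revisiting Primal-Dual Dynamics}

Consider a convex program with linear equality constraints. After a primal-dual solution is moved to the origin, its Lagrangian is, up to a constant, $S(x,y)=f(x)+y^TAx$ with $f$ convex and $f\ge f(0)=0$.

\begin{proposition}[Linearly Constrained Programs]\label{prop:lag}
If $f$ is $\mathcal C^\infty$, then $\Sigma$ is the set of finite orders of vanishing of $s\mapsto f(se)$ at $s=0$, as $e$ ranges over the eigenvectors of $A^TA$.
\end{proposition}

\begin{proof}
Here $h(z)=f(x)$, so $V_k=U_k\times\R^m$ with $U_k:=\{e:f(se)=O(|s|^k)\}$, and $Q(x,y)=(A^Ty,-Ax)$. Let $L_k$ be the largest $A^TA$-invariant subspace of $U_k$. It is spanned by the eigenvectors of $A^TA$ that lie in $U_k$. Computing the powers of $Q$ gives $W_k=\{(x,y):x\in L_k,\ A^Ty\in L_k\}$. So $W_k\ne W_{k+1}$ exactly when some eigenvector lies in $U_k\setminus U_{k+1}$.
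\end{proof}

\subsection{Separable Regularization}

The regularization of \cite{ym} adds unconstrained virtual variables $\hat z=(\hat x,\hat y)$ and runs the saddle flow of
\[
\hat S:=S(x,y)+\frac1{2\rho}\norm{x-\hat x}^2-\frac1{2\rho}\norm{y-\hat y}^2,\qquad\rho>0 .
\]
This function always has an observable certificate \cite{ym}. Its rates can be read from the layers of $S$.

\begin{proposition}[Rates under Separable Regularization]\label{prop:sep}
Let Assumptions~\ref{ass:basic} and \ref{ass:smooth} hold. For every $\rho>0$, the set of observability orders of $\hat S$ at the origin is
\[
\hat\Sigma=\{2\}\cup\{k\in\Sigma:E_k\cap\ker Q\ne\{0\}\}.
\]
\end{proposition}

\begin{proof}
We have $\hat h(z,\hat z)=h(z)+\norm{z-\hat z}^2/(2\rho)$ and $\hat Q(z,\hat z)=(Qz,0)$. For $k\ge3$ it follows that $\hat V_k=\{(e,e):e\in V_k\}$. In particular, $2\in\hat\Sigma$. The vector $(Qe,0)$ lies in $\hat V_k$ only if $Qe=0$, so $\hat W_k=\{(e,e):e\in W_k\cap\ker Q\}$. Since the layers are $Q$-invariant, $\hat E_k=\{(e,e):e\in E_k\cap\ker Q\}$ for $k\ge3$.
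\end{proof}

Thus the regularization removes a polynomial rate exactly when $Q$ is nonsingular on the corresponding layer. No choice of $\rho$ changes the remaining exponents.

\section{Projected and Nonsmooth Saddle Flow Dynamics}\label{sec:proj}

Theorem~\ref{th:main} extends directly to the constraint $y\ge0$ under strict complementarity. Suppose $S$ is smooth and $z(t)\to z_\star$, with $\partial S/\partial y_i<0$ at $z_\star$ whenever $y_{\star,i}=0$. These coordinates reach zero in finite time and stay there, and the theorem applies to the remaining ones. In this section we assume neither smoothness nor strict complementarity.

\subsection{Rates for Subanalytic Flows}

Fix $z_\circ\in\Z$ and $R>0$. The set $K:=\{z\in\D:\norm{z-z_\circ}\le R\}$ is compact, convex and forward invariant. The worst-case error on $K$ is
\[
\delta(t):=\max\{d(z(t)):z(0)\in K\}.
\]
After time $t$, a trajectory stays within $d(z(t))$ of the saddle point nearest to $z(t)$. A convergent trajectory therefore satisfies $\norm{z(t)-z(\infty)}\le2d(z(t))$, so rates for $d$ are also rates for the state.

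\begin{assumption}\label{ass:tame}
The graph of $S$ is a subanalytic subset of $\R^{N+1}$.
\end{assumption}

This covers all semialgebraic functions, and analytic functions restricted to a set defined by finitely many analytic inequalities.

\begin{theorem}[Exact Rates for Projected and Nonsmooth Flows]\label{th:tame}
Let Assumptions~\ref{ass:basic} and \ref{ass:tame} hold. Suppose that $S$ has an observable certificate or, more generally, that every trajectory in $K$ converges to a saddle point. Then exactly one of the following holds.
\begin{itemize}
\item[(a)] There is $c>0$ such that $d(z(t))\le2e^{-ct}d(z(0))$ for all $z(0)\in K$ and $t\ge0$.
\item[(b)] There is a rational $\alpha>0$ such that $\delta(t)\asymp t^{-1/\alpha}$.
\end{itemize}
\end{theorem}

The flow itself need not be globally subanalytic, since trajectories may spiral. We therefore compare it, at every distance from $\Z$, with a finite-dimensional family of curves.

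A \emph{test curve} is a curve $w(t)=a_0+a_1\cos\omega t+a_2\sin\omega t$ in $K$, with $\omega>0$ and possibly $a_1=a_2=0$. Its size is $s(w):=\max_td(w(t))$. For $s=s(w)>0$ and $r>0$, put
\begin{align*}
\mu(w)&:=s^{-2}\max\big\{g(w(t),z')+\ip{\dot w(t)}{w(t)-z'}: t\in\R,\ z'\in\D,\ \norm{z'-w(t)}\le s\big\},\\
\lambda(r)&:=\inf\{\mu(w):s(w)\ge r\}.
\end{align*}
The number $\mu(w)\ge0$ measures the violation of \eqref{eq:evi}, localized to a ball as in the normalized duality gap of \cite{ahll}. The function $\lambda$ is nondecreasing. The next two lemmas need only Assumption~\ref{ass:basic}.

\begin{lemma}[From Test Curves to Slow Trajectories]\label{lm:shadow}
If $T>0$ and $8\lambda(r)T<1$, then $\delta(T)\ge r/2$.
\end{lemma}

\begin{proof}
Choose $w$ with $s=s(w)\ge r$ and $8\mu(w)T\le1$. Shift time so that $d(w(T))=s$, and let $z$ start at $w(0)$. As long as $\norm{z-w}\le s$, \eqref{eq:evi} gives
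\[
\frac12\frac d{dt}\norm{z-w}^2\le g(w,z)+\ip{\dot w}{w-z}\le\mu(w)s^2 .
\]
Hence $\norm{z-w}\le s/2$ on $[0,T]$, and $d(z(T))\ge s/2$.
\end{proof}

The converse takes the Fourier transform of a piece of trajectory, as in proofs of the Gearhart--Pr\"uss theorem for linear semigroups \cite{wei}. Since \eqref{eq:evi} is nonlinear, we may only average it with nonnegative weights.

\begin{lemma}[From Slow Trajectories to Test Curves]\label{lm:extract}
Let $M:=640N$ and $T>0$. If a trajectory in $K$ satisfies $r:=d(z(0))>0$ and $d(z(MT))\ge r/2$, then
\[
\lambda\big(r/\sqrt M\big)\le57\sqrt M/T .
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a nearly stationary window.} The trajectory stays in a ball of radius $r$. For $\ell\in[0,1]$, the function $f_\ell(t):=\norm{z(t+\ell T)-z(t)}^2$ is therefore at most $4r^2$, and it is nonincreasing. For $j=0,\dots,M-1$ put
\[
\eta_j:=d(z(jT))^2-d(z((j+1)T))^2,\qquad
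\Delta_j(\ell):=\eta_j+\tfrac12\big(f_\ell(jT)-f_\ell((j+1)T)\big).
\]
Then $\Delta_j\ge\eta_j\ge0$ and $\sum_j\Delta_j(\ell)\le3r^2$. Choose $j$ with $\int_0^1\Delta_j\le3r^2/M$ and drop this index from $\eta$ and $\Delta$. We obtain
\begin{equation}\label{eq:window}
\eta\le3r^2/M,\qquad\int_0^1\Delta^2\le9r^4/M .
\end{equation}
Let $p$ be the projection of $z(jT)$ onto $\Z$. Put $u(\tau):=z((j+\tau)T)-p$ on $[0,1]$ and $u:=0$ elsewhere. On $[0,1]$ the norm $\norm u$ is nonincreasing. With $d_1:=d(z((j+1)T))$,
\begin{equation}\label{eq:u}
r^2/4\le d_1^2\le\norm{u(\tau)}^2\le d_1^2+\eta\le r^2 .
\end{equation}

\emph{Step 2: a large Fourier coefficient.} Let
\[
\mathcal E:=\int\norm u^2,\qquad
\hat u(\nu):=\int e^{-i\nu\tau}u(\tau)\,d\tau,\qquad
\Gamma(\ell):=\int\ip{u(\tau)}{u(\tau+\ell)}\,d\tau .
\]
The matrices $U_a:=\int_a^{a+1}uu^T$ satisfy $\int_{-1}^1\operatorname{tr}U_a\,da=\mathcal E$. By Cauchy--Schwarz,
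\[
I:=\int_0^1\!\!\int_0^1(1-|\tau-\tau'|)\ip{u(\tau)}{u(\tau')}^2d\tau\,d\tau'
=\int_{-1}^1\operatorname{tr}(U_a^2)\,da
\ge\frac1N\int_{-1}^1(\operatorname{tr}U_a)^2da\ge\frac{\mathcal E^2}{2N}.
\]
For $\tau\in[0,1-\ell]$ we have
\[
2\ip{u(\tau)}{u(\tau+\ell)}=\norm{u(\tau)}^2+\norm{u(\tau+\ell)}^2-f_\ell((j+\tau)T).
\]
So this inner product ranges over an interval of length at most $\Delta(\ell)$, and its variance in $\tau$ is at most $\Delta(\ell)^2/4$. Hence
\[
(1-\ell)\int_0^{1-\ell}\ip{u(\tau)}{u(\tau+\ell)}^2d\tau\le\Gamma(\ell)^2+\Delta(\ell)^2/4 .
\]
Integrate over $\ell\in[0,1]$ and double. The Fourier transform of $\Gamma$ is $\norm{\hat u}^2$, and $r^2\le4\mathcal E$. So \eqref{eq:window} and Plancherel's theorem give
\[
I\le\int_{-1}^1\Gamma^2+\frac{9r^4}{2M}\le\mathcal E\max_\nu\norm{\hat u(\nu)}^2+\frac{72\,\mathcal E^2}{M}.
\]
Since $72/M\le1/(4N)$, there is $\nu\ge0$ with $\norm{\hat u(\nu)}^2\ge\mathcal E/(4N)\ge r^2/(16N)$.

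\emph{Step 3: the test curve and its size.} Let $\bar u:=\int_0^1u$ and $m_\theta:=\int_0^1\cos(\nu\tau-\theta)\,d\tau$. The weight
\[
\phi_\theta(\tau):=1+\tfrac12\big(\cos(\nu\tau-\theta)-m_\theta\big)
\]
takes values in $[0,2]$ and has integral one on $[0,1]$. By convexity of $K$,
\[
w_\theta:=p+\int_0^1\phi_\theta u=p+\bar u+b_\theta\in K,\qquad
b_\theta:=\frac12\int_0^1\cos(\nu\tau-\theta)(u-\bar u)\,d\tau .
\]
Thus $w(t):=w_{\nu t/T}$ is a test curve. If $\nu=0$, then $b_\theta=0$ and the curve is constant.

Let $\varrho:=\max_\theta\norm{w_\theta-p}$. Since $b_{\theta+\pi}=-b_\theta$, we have $\norm{\bar u}^2+\norm{b_\theta}^2\le\varrho^2$. Therefore
\[
\norm{\operatorname{Re}(e^{i\theta}\hat u(\nu))}=\norm{2b_\theta+m_\theta\bar u}\le\sqrt5\,\varrho
\]
for all $\theta$. This gives $\norm{\hat u(\nu)}^2\le10\varrho^2$, so $\varrho^2\ge4r^2/M$.

For $q\in\Z$, \eqref{eq:u} gives $\norm{z-q}^2-\norm{z-p}^2\ge-\eta$ throughout the window. The left side is affine in $z$, so the inequality also holds at $w_\theta$. With $s:=s(w)$, we get $s^2\ge\varrho^2-\eta\ge\varrho^2/4$. In summary,
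\begin{equation}\label{eq:size}
\varrho\le2s,\qquad r\le\sqrt M\,s,\qquad\eta\le3s^2 .
\end{equation}

\emph{Step 4: the bound on $\mu$.} On the window, \eqref{eq:evi} reads
\[
Tg(p+u,z')+\ip{u'}{p-z'}\le-\ip{u'}{u},\qquad u':=du/d\tau .
\]
The right side is nonnegative, with integral at most $\eta/2$. Integration by parts gives
\[
\int_0^1\phi_\theta u'=\nu\,\partial_\theta w_\theta+\big[\phi_\theta(u-\bar u)\big]_0^1 ,
\]
and the boundary term has norm at most $8r$. Multiply the inequality by $\phi_\theta$, integrate, and apply Jensen's inequality to $g(\cdot,z')$. For all $t$ and $z'\in\D$ we obtain
\begin{equation}\label{eq:avg}
g(w,z')+\ip{\dot w}{p-z'}\le(\eta+8r\norm{z'-p})/T .
\end{equation}
Let $\psi:=\ip{\dot w}{w-p}$. Taking $z'=w$ gives $-\psi\le(\eta+8r\varrho)/T$. As a function of $\theta$, $\psi$ is a trigonometric polynomial of degree at most two with mean zero. Its values at $\theta$ and $\theta\pm2\pi/3$ therefore sum to zero, and $\psi\le2(\eta+8r\varrho)/T$.

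Add this bound to \eqref{eq:avg}. If $\norm{z'-w}\le s$, then $\norm{z'-p}\le3s$, and \eqref{eq:size} yields
\[
g(w,z')+\ip{\dot w}{w-z'}\le(3\eta+56rs)/T\le57\sqrt M\,s^2/T .
\]
So $\mu(w)\le57\sqrt M/T$, while $s\ge r/\sqrt M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:tame}]
Assume $r_0:=\max_Kd>0$, since otherwise (a) is trivial. Constant test curves show that $\lambda$ is finite on $(0,r_0]$. The continuous functions $z(0)\mapsto d(z(t))$ decrease to zero on $K$, so $\delta(t)\to0$ by Dini's theorem. Lemma~\ref{lm:shadow} then shows that $\lambda$ is positive.

We use two standard facts \cite{vdm}. First, the globally subanalytic sets include the semialgebraic sets and the compact subanalytic sets, and are closed under first-order definitions. Second, a positive globally subanalytic function on $(0,r_0]$ equals $(c+o(1))r^\alpha$ as $r\downarrow0$, for some $c>0$ and some rational $\alpha$.

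The projection onto $\Z$ is nonexpansive and fixes $z_\circ$, so $d=\dist(\cdot,\Z\cap K)$ on $K$. By concavity of $g(z,\cdot)$, a point $z\in K$ lies in $\Z$ exactly when $g(z,z')\le0$ for all $z'\in\D$ with $\norm{z'-z}\le1$. Also $s(w)\le R$. Hence the definition of $\lambda$ involves only a compact part of the graph of $S$. Replacing $(\cos\omega t,\sin\omega t)$ by a point of the unit circle makes this definition first order. Thus $\lambda(r)=(c+o(1))r^\alpha$ with $\alpha$ rational. Since $\lambda$ is nondecreasing, $\alpha\ge0$ and
\[
c\,r^\alpha\le\lambda(r)\le C\,r^\alpha\qquad\text{on }(0,r_0].
\]

By Lemma~\ref{lm:extract}, a trajectory in $K$ at distance $r$ from $\Z$ halves that distance within time $Cr^{-\alpha}$. If $\alpha=0$, this gives (a). If $\alpha>0$, the time needed to reach distance $r$ is at most $\sum_{i\ge0}C(2^ir)^{-\alpha}=O(r^{-\alpha})$, so $\delta(t)=O(t^{-1/\alpha})$. Lemma~\ref{lm:shadow}, with $r$ a small multiple of $t^{-1/\alpha}$, gives the matching lower bound in (b).
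\end{proof}

\subsection{Application: Regularized Primal-Dual Solvers}

Let $S(x,y)=f_0(x)+\sum_iy_if_i(x)$ on $\R^n\times\R^m_{\ge0}$, where the $f_i$ are convex and semialgebraic, and suppose a saddle point exists. Then $\hat S$ is semialgebraic. It also has an observable certificate, by the argument of \cite{ym}: a vanishing gap forces $z\equiv\hat z$, and then $\dot{\hat z}=(z-\hat z)/\rho=0$. By Theorem~\ref{th:tame}, the regularized solver converges at least at a polynomial rate on every bounded set of initial points. This needs no differentiability, no uniqueness of the solution, and no rank or complementarity condition.

\section{Illustrative Examples}\label{sec:ex}

\subsubsection*{The constraint selects the rates}
Let $S=x_1^2+x_2^4+x_3^6+y\,a^Tx$. The eigenvectors of $aa^T$ are the nonzero vectors parallel or orthogonal to $a$. Propositions~\ref{prop:lag} and \ref{prop:sep} give the following complete lists of rates.
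\[
\begin{array}{c|c|c}
a&\text{saddle flow}&\text{with separable regularization}\\\hline
(1,1,1)&\text{exponential},\ t^{-1/2}&\text{exponential},\ t^{-1/2}\\
(1,1,0)&\text{exponential},\ t^{-1/4}&\text{exponential},\ t^{-1/4}\\
(0,0,1)&\text{exponential},\ t^{-1/2},\ t^{-1/4}&\text{exponential},\ t^{-1/2}
\end{array}
\]
In the second row no trajectory decays like $t^{-1/2}$, despite the quartic term. In the third row the slowest layer is the rotating $(x_3,y)$-plane, and the regularization removes its rate.

\subsubsection*{Smoothness alone gives no polynomial rate}
Let $S=f(x)+xy$ on $\R^2$, where $f$ is smooth, strictly convex and equal to $e^{-1/x^2}$ near zero. Strict convexity provides an observable certificate \cite{ym}, but $W_\infty=\R^2$. Every nonconstant trajectory is in case (b) of Theorem~\ref{th:main}. So the hypotheses of analyticity and subanalyticity in Theorems~\ref{th:analytic} and \ref{th:tame} cannot be replaced by smoothness.

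\subsubsection*{All rational exponents occur}
For rational $\alpha>0$, the function $S=|x|^{2+\alpha}-y^2$ is semialgebraic, and direct integration gives $\delta(t)\asymp t^{-1/\alpha}$.

\subsubsection*{A boundary saddle point}
Let $S=xy(x-y)$ on $\R^2_{\ge0}$. The flow is $\dot x=y^2-2xy$, $\dot y=x^2-2xy$, and the origin is the only saddle point. Here $g(\cdot,0)\equiv0$, so there is no observable certificate. Yet $\frac12\frac d{dt}\norm z^2=-xy(x+y)$, and LaSalle's principle shows that every trajectory converges. By homogeneity, the time to halve $\norm z$ is of order $1/\norm z$, so $\delta(t)\asymp1/t$. Theorem~\ref{th:tame} thus covers flows that the theorem of \cite{ym} does not, and rates that cannot occur at a smooth interior saddle point.

\section{Conclusion}\label{sec:concl}

We have shown that observability determines the rate of saddle flow dynamics as well as their convergence. For analytic functions, the vanishing orders of the certificate and the mixed Hessian at one saddle point give every limiting oscillation and the exact list of transient rates, and a certificate exists if and only if all trajectories converge. For nonsmooth and constrained subanalytic problems, convergence is exponential or has an exact rational power as its worst-case rate. In that generality we do not obtain a formula for the exponent or a classification of individual trajectories, and both remain open.

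\end{document}
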